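\documentclass[english]{amsart}
\usepackage{babel,amsmath,amsthm,amssymb}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{remark}{Remark}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\OO}{\mathcal O}
\newcommand{\LL}{\mathcal L}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\ep}{\epsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\avg}{avg}

\title[Logarithmic traps for tug-of-war]{Logarithmic traps for tug-of-war with running payoff on random data clouds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the Dirichlet problem for the tug-of-war operator with $2<p<\infty$ and a positive right-hand side. The graph consists of $n\ge\ep^{-3N-4}$ points, drawn from a positive $C^2$ density on a bounded domain in $\R^N$ with a uniform exterior ball condition, and has step size $\ep$. For $N\ge3$, the probability that the solution, on the vertices connected to the boundary, misses its continuum limit by a fixed amount is $\exp(-\Theta(n\ep^N\log(1/\ep)))$. The lower bound comes from a trap that fits in one cube of volume $O(\ep^N\log(1/\ep))$ and makes the solution diverge on every compact subset of the domain. In dimensions $2$, $3$, $8$ and $24$ we find the critical volume of this cube with its leading constant, which involves the density of the best sphere packing.
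\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

This paper concerns the equation $\LL u=f$ on a finite set $\X\subset\R^N$, where
\begin{equation}\label{op}
\LL u(x)=\frac1{\ep^2}\Big(\frac\alpha2\max_{\X\cap B_\ep(x)}u+\frac\alpha2\min_{\X\cap B_\ep(x)}u+\beta\avg_{\X\cap B_\ep(x)}u-u(x)\Big),
\end{equation}
$\alpha=\frac{p-2}{N+p}$ and $\beta=\frac{N+2}{N+p}$. When $\X$ is a large random sample, the solution is usually close to that of a weighted $p$-Laplace equation. We ask how likely this is to fail, and how small a defect in the sample can make it fail.

The operator \eqref{op} describes a game. With probability $\alpha$, a fair coin decides which of two opponents moves a token to a neighboring vertex. With probability $\beta$, the token moves to a random neighbor. The function $f$ gives a payoff collected at each step. The link between such games and the $p$-Laplacian goes back to \cite{PSSW,PS}, and the Euclidean version of \eqref{op} was studied in \cite{MPR}.

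On graphs, these operators are used in semi-supervised learning; see the survey \cite{CD}. Calder \cite{Cal} obtained the continuum limit for smooth kernels, $p>N$ and $f=0$. Arroyo, Blanc and Parviainen \cite{ABP} developed a Krylov--Safonov theory on data clouds and used it to prove convergence to a Dirichlet problem. For $p=2$, Thorpe and Wang \cite{TW} studied stability under adversarial perturbations of the data.

Our starting point is the theorem of Han and Liu \cite{HL}, which treats \eqref{op} for $p\ge2$ and $f\ne0$. As in \cite{ABP}, its proof needs the sample to be evenly spread throughout the domain. This excludes an event whose probability is bounded by
\begin{equation}\label{old}
2n\exp\{-c_0n\ep^{3N+4+(N+2)a}\},\qquad a>0.
\end{equation}

We determine how far \eqref{old} can be improved as a bound on the probability of a fixed error. For $p>2$, $f>0$, $N\ge3$ and a $C^2$ density, the correct order of the exponent is $n\ep^N\log(1/\ep)$. The obstruction is a dead end made of small clusters whose sizes follow a sawtooth pattern. Along it, neither the random walk nor the pure tug-of-war has a net drift, but their mixture drifts inward. A dead end of logarithmic length can therefore hold the token for any prescribed power of $1/\ep$ steps. The payoff collected there is felt everywhere in the domain. The best way to fold the dead end into a cube is governed by sphere packing.

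Logarithmic traps are familiar from biased random walks on random graphs \cite{BF}, and a drift obtained by mixing games is known as Parrondo's effect \cite{HA}. Here we realize both for the operator \eqref{op}. The harder part is to show that no defect of smaller order changes the limit. The operator may then be inconsistent at many vertices, and the graph may be arbitrary in some places.

\subsection{Notation and main results}

Throughout, $N\ge2$, $2<p<\infty$, and $\Omega\subset\R^N$ is a bounded domain with the uniform exterior ball condition. The probability density $\phi$ on $\Omega$ is the restriction of a positive $C^2$ function on a neighborhood of $\overline\Omega$. We fix $f,g\in C(\overline\Omega)$ with $f>0$ on $\overline\Omega$; negative $f$ is covered by changing signs. We write
\[
L=\log\frac1\ep,\qquad \lambda=\frac{2-\alpha}{\alpha}=\frac{2N+p+2}{p-2},
\]
and always assume $n\ge\ep^{-3N-4}$. For small $\ep$, this includes the range in which \eqref{old} is less than one. Limits are taken along arbitrary sequences $(\ep,n)$ with $\ep\to0$.

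A \emph{cloud} is a finite set $\X\subset\Omega$, and the \emph{random cloud} consists of $n$ independent points with density $\phi$. Two vertices are neighbors if their distance is less than $\ep$. Set $\OO=\{x\in\X:\dist(x,\partial\Omega)\le\ep\}$. The other vertices are called \emph{interior}.

On a component that misses $\OO$, the equation has no solution, as one sees at a maximum point. We therefore work on the set $\X^\circ$ of vertices connected to $\OO$, and let $u_\X$ solve
\begin{equation}\label{dpp}
\LL u_\X=f\ \text{ in }\X^\circ\setminus\OO,\qquad u_\X=g\ \text{ in }\OO.
\end{equation}
The solution exists and is unique. Indeed, since $\beta>0$, some power of the map $v\mapsto v+\ep^2(\LL v-f)$, with the values on $\OO$ fixed, is a contraction in the maximum norm.

Let $u$ be the unique viscosity solution (see Section \ref{seccrit}) of
\begin{equation}\label{pde}
\frac{\operatorname{div}(\phi^2|\nabla u|^{p-2}\nabla u)}{2(N+p)\,\phi^2|\nabla u|^{p-2}}=f\ \text{ in }\Omega,\qquad u=g\ \text{ on }\partial\Omega.
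\end{equation}
The normalizing constant differs from the one printed in \cite{HL}. It is computed in Lemma \ref{cons}.

Divide $\R^N$ into half-open cubes of side $\rho=\ep^{2+1/N}$. Those that meet $\Omega$ are called \emph{pixels}. For a pixel $Q$ put
\[
\pi_Q=\int_{Q\cap\Omega}\phi,\qquad \hat\pi_Q=\frac{\#(\X\cap Q)}n.
\]
For a deterministic cloud, $n$ is only a normalization and need not equal $\#\X$.

\begin{definition}
A cloud is \emph{even outside} a set $P$ if
\begin{equation}\label{even}
|\hat\pi_Q-\pi_Q|\le\ep^{3/2}\rho^N
\end{equation}
for every pixel disjoint from $P$. It is \emph{even} if this holds with $P=\emptyset$.
\end{definition}

By Bernstein's inequality, the random cloud is even with probability at least $1-C\rho^{-N}\exp(-cn\ep^{2N+4})$, which tends to one.

Our first result gives the order of the failure probability.

\begin{theorem}\label{thmLD}
Let $N\ge3$ and $\eta>0$, and let $E\subset\Omega$ be compact with nonempty interior. For the random cloud, let $\mathcal B$ be the event that $\X^\circ=\X$, $\X\cap E\neq\emptyset$ and $u_\X\le-1/\ep$ on $\X\cap E$. There are $c,C,\ep_0>0$ such that, for $\ep<\ep_0$ and $n\ge\ep^{-3N-4}$,
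\[
e^{-Cn\ep^NL}\le\PP(\mathcal B)\le\PP\Big(\max_{\X^\circ}|u_\X-u|>\eta\Big)\le e^{-cn\ep^NL}.
\]
The first two inequalities also hold for $N=2$.
\end{theorem}

For the second result, let $\delta_N$ be the largest number of points per unit volume in a subset of $\R^N$ whose mutual distances are at least one. Thus a cube of side $R$ holds at most $(\delta_N+o(1))R^N$ such points. Let $\delta_N^{\rm lat}$ be the corresponding maximum over lattices, and put
\[
V(\delta)=\frac{N+p-2}{2(p-1)\,\delta\log\lambda}.
\]

\begin{theorem}\label{thmhole}
Let $N\ge2$, $x_0\in\Omega$ and $V>0$. Let $P$ be a closed cube centered at $x_0$ with volume $V\ep^NL$, and consider a sequence of clouds that are even outside $P$.
\begin{enumerate}
\item[(a)] If $V<V(\delta_N)$, then $u_\X-u\to0$ uniformly on $\X^\circ\setminus B_t(x_0)$ for every $t>0$, whatever the clouds contain in $P$.
\item[(b)] If $V>V(\delta_N^{\rm lat})$, then $\X\cap P$ can be replaced by $O(L)$ points so that $\X^\circ=\X$ and $u_\X\to-\infty$ uniformly on compact subsets of $\Omega$.
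\end{enumerate}
\end{theorem}

The equality $\delta_N=\delta_N^{\rm lat}$ holds for $N=2$ by Thue's theorem, and for $N=3,8,24$ by \cite{Hal,Via,CKMRV}. The common values are $2/\sqrt3$, $\sqrt2$, $16$ and $2^{24}$, respectively. In these dimensions Theorem \ref{thmhole} gives the exact threshold. In the plane, for example, the critical area is
\[
\frac{\sqrt3\,p}{4(p-1)\log\frac{p+6}{p-2}}\;\ep^2\log\frac1\ep .
\]
The proofs also give the number of points that an adversary must change.

\begin{corollary}\label{cor}
Let $N\ge3$. With probability tending to one, the random cloud has both of the following properties. Inserting or deleting any $o(n\ep^NL)$ points leaves $\max_{\X^\circ}|u_\X-u|=o(1)$. Deleting $O(n\ep^NL)$ suitable points and inserting $O(L)$ others makes $u_\X\to-\infty$ on compact subsets of $\Omega$.
\end{corollary}

\begin{remark}
The divergence requires a running payoff, since for $f=0$ one has $|u_\X|\le\max|g|$ on every cloud. We do not prove the last inequality of Theorem \ref{thmLD} for $N=2$, and we do not treat right-hand sides that vanish or change sign.
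\end{remark}

In Section 2 we prove a consistency estimate that records the local quality of the cloud, and a criterion for convergence. Section 3 constructs the trap and proves Theorem \ref{thmhole}. Section 4 proves Theorem \ref{thmLD} through a deterministic stability theorem in the Hellinger distance.

\section{Consistency}

The operator $\LL$ is odd and positively homogeneous, and it is unchanged when a constant is added to its argument. It is also monotone: if $w-\psi$ attains its maximum over $\X\cap B_\ep(x)$ at $x$, then $\LL w(x)\le\LL\psi(x)$. Finally, if $w\le M$ on $\X\cap B_\ep(x)$, then \eqref{op} gives, for each neighbor $x'$ of $x$,
\begin{equation}\label{step}
\frac\alpha2\big(M-w(x')\big)\le M-w(x)-\ep^2\LL w(x).
\end{equation}

\subsection{Regular vertices}

For an interior vertex $x$, put $Z_x=\{z\in B_1:x+\ep z\in\X\}$.

\begin{definition}
Let $\ep^2\le b\le1$. An interior vertex $x$ is \emph{$b$-regular} if both of the following hold.
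\begin{enumerate}
\item[(A1)] For all $|z|\le1$ and $|\nu|=1$, some $z'\in Z_x$ satisfies $|z'-z|\le2\sqrt b$ and $\nu\cdot(z'-z)\le b$.
\item[(A2)] For every $1$-Lipschitz $\chi:B_1\to[-1,1]$, the average of $\chi$ over $Z_x$ differs by at most $b$ from its mean over $B_1$ with weight $\phi(x+\ep\,\cdot)$.
\end{enumerate}
\end{definition}

A \emph{cell} is a closed cube of diameter $\ep/4$ from a fixed grid on $\R^N$. We measure the total defect of a cloud, and its defect near a cell $I$, by
\[
K(\X)=\ep^{-N}\sum_Q\big(\sqrt{\hat\pi_Q}-\sqrt{\pi_Q}\big)^2,\qquad
h_I=\ep^{-N}\!\!\sum_{\dist(Q,I)\le2\ep}\!\!\big(\sqrt{\hat\pi_Q}-\sqrt{\pi_Q}\big)^2.
\]
Then $\sum_Ih_I\le CK(\X)$. For a large constant $C_0$, set
\[
b_I=C_0\big(h_I^{2/(N+1)}+\ep^{1+1/N}\big).
\]

\begin{lemma}\label{reg}
Let $x$ be an interior vertex and let $\ep$ be small.
\begin{enumerate}
\item[(i)] If all pixels meeting $B_\ep(x)$ satisfy \eqref{even}, then $x$ is $C_0\ep^{1+1/N}$-regular.
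\item[(ii)] If $N\ge3$, $x\in I$ and $b_I\le1$, then $x$ is $b_I$-regular.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $b$ be the asserted parameter, so that $b\ge C_0\rho/\ep$. The convex set
\[
W=\{(1-b)z+y:\ |y|\le\sqrt b/2,\ |y\cdot z|\le b/4,\ \nu\cdot y\le0\}
\]
lies in $B_1$, since $(1-b)^2+b/2+b/4<1$. All its points satisfy the inequalities in (A1). It has volume at least $cb^{(N+1)/2}$ and contains a ball of radius $b/8$.

For large $C_0$, the pixels contained in $x+\ep W$ cover a homothetic copy of this set with ratio $1/2$. In case (i) these pixels are occupied. In case (ii), if all of them were empty we would have $h_I\ge cb_I^{(N+1)/2}$, which is false for large $C_0$. This proves (A1).

The difference in (A2) is at most $C\rho/\ep+C\ep^{-N}\sum|\hat\pi_Q-\pi_Q|$, where the sum runs over the pixels meeting $B_\ep(x)$. In case (i), the last term is at most $C\ep^{3/2}$. In case (ii), the Cauchy--Schwarz inequality bounds it by $C\sqrt{h_I}\le Ch_I^{2/(N+1)}$.
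\end{proof}

\subsection{The operator at a regular vertex}

For $|\omega|\le1$, define the linear operator
\[
F_\omega\psi=\frac1{2(N+p)}\Big(\Delta\psi+(p-2)\,\omega\cdot\nabla^2\psi\,\omega+2\nabla\log\phi\cdot\nabla\psi\Big).
\]
The left side of \eqref{pde} is $F_\omega u$ with $\omega=\nabla u/|\nabla u|$.

\begin{lemma}\label{cons}
Let $x$ be $b$-regular and $\psi\in C^3(B_\ep(x))$. Put $a=\nabla\psi(x)$ and $M_j=\sup_{B_\ep(x)}|\nabla^j\psi|$. Then there is $|\omega|\le1$ such that
\begin{gather}
\LL\psi(x)\le F_\omega\psi(x)+C\big(b|a|/\ep+\sqrt b\,M_2+\ep M_3\big),\label{c1}\\
\big||a|\omega-a\big|^2\le2b|a|^2+2\ep M_2|a|.\label{c2}
\end{gather}
\end{lemma}

\begin{proof}
Write $a=|a|\nu$ with $|\nu|=1$, and let $\omega$ maximize $\psi(x+\ep\,\cdot)$ on $Z_x$. By (A1) there is $z'\in Z_x$ with $|z'+\omega|\le2\sqrt b$ and $a\cdot(z'+\omega)\le b|a|$. Using $z'$ to bound the minimum, we get
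\[
\frac{\max\psi+\min\psi-2\psi(x)}{\ep^2}\le\omega\cdot\nabla^2\psi(x)\,\omega+\frac{b|a|}\ep+C\sqrt b\,M_2+C\ep M_3.
\]
By (A2) and $b\ge\ep^2$,
\[
\avg_{Z_x}z=\frac{\ep\nabla\log\phi(x)}{N+2}+O(b),\qquad \avg_{Z_x}z\otimes z=\frac{\rm Id}{N+2}+O(\sqrt b).
\]
Taylor's formula and the values of $\alpha$ and $\beta$ now give \eqref{c1}.

By (A1) again, some $z''\in Z_x$ has $\nu\cdot z''\ge1-b$. The maximality of $\omega$ yields $a\cdot\omega\ge(1-b)|a|-\ep M_2$. Since $|\omega-\nu|^2\le2(1-\nu\cdot\omega)$, this implies \eqref{c2}.
\end{proof}

The next lemma is the local step of the discrete Alexandrov--Bakelman--Pucci method; compare \cite{KT} and \cite[Section 5]{ABP}.

\begin{lemma}\label{contact}
Let $x$ be $b$-regular with $b$ at most a sufficiently small constant. Suppose that, on $\X\cap B_\ep(x)$, the function $w-\psi$ is maximal at $x$ and the function $y\mapsto w(y)-\psi(y)-\xi\cdot y$ is maximal at $x'$. If $|x'-x|\le\ep/4$, then
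\[
|\xi|\le C\ep\big(\LL\psi(x)-\LL w(x)\big).
\]
\end{lemma}

\begin{proof}
We may assume $w(x)=\psi(x)$. The two hypotheses give $(\psi-w)(y)\ge(\xi\cdot(x'-y))_+$ for all neighbors $y$ of $x$. By (A2), the average of the right side is at least $c\ep|\xi|$. On the other hand, $\ep^2(\LL\psi-\LL w)(x)\ge\beta\avg(\psi-w)$.
\end{proof}

\subsection{A criterion for convergence}\label{seccrit}

We use the class of test functions from \cite{BG}.

\begin{definition}
Let $\sigma=\pm1$. An upper semicontinuous $w:\overline\Omega\to[-\infty,\infty)$ is a \emph{$\sigma$-subsolution} if the following holds whenever $\varphi$ is smooth and $w-\varphi$ has a finite local maximum at $x\in\Omega$. If $\nabla\varphi(x)\neq0$, then $F_{\nabla\varphi/|\nabla\varphi|}\varphi(x)\ge\sigma f(x)$. If $\nabla\varphi(x)=0$ and $\nabla^2\varphi(x)=0$, then $0\ge\sigma f(x)$.

A function $u\in C(\overline\Omega)$ solves \eqref{pde} if $u=g$ on $\partial\Omega$ and $\sigma u$ is a $\sigma$-subsolution for both signs.
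\end{definition}

Let $B$ be a ball, and let $\varphi$ be smooth near $\overline B\cap\overline\Omega$. We call $\varphi$ \emph{$\sigma$-strict in $B$} if one of the following holds throughout $\overline B\cap\overline\Omega$:
\begin{itemize}
\item $F_\omega\varphi<\sigma f$ for all $|\omega|\le1$;
\item $\nabla\varphi\ne0$ and $F_{\nabla\varphi/|\nabla\varphi|}\varphi<\sigma f$.
\end{itemize}

We will add peaks to such functions at the defects of the cloud. That the peaks can be summed is a form of the superposition principle of \cite{CZ,Bru}. Fix $0<s<\frac{N-1}{p-1}$. For a finite set $\Y$ and $\theta>0$, both depending on $\ep$, put $G(t)=\int_t^1\tau^{-s}d\tau$ and
\begin{equation}\label{peaks}
\zeta(x)=\theta\sum_{y\in\Y}G(|x-y|),\qquad \Lambda(x)=1+\theta\sum_{y\in\Y}|x-y|^{-1-s}.
\end{equation}

\begin{lemma}\label{margin}
Suppose that $\theta\,\#\Y\to0$ and that $\varphi$ is $\sigma$-strict in $B$. Put $\psi=\varphi+\zeta$. Near $\overline B\cap\overline\Omega$ and off $\Y$,
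\[
|\nabla\psi|+|\nabla^2\psi|\le C\Lambda,\qquad |\nabla^3\psi|\le C\Lambda/\min\{1,\dist(\cdot,\Y)\}.
\]
Moreover, there is $c_1>0$ such that for small $\ep$, at each point of $(\overline B\cap\overline\Omega)\setminus\Y$,
\[
F_\omega\psi\le\sigma f-c_1\Lambda\quad\text{whenever }|\omega|\le1\text{ and }\big||\nabla\psi|\omega-\nabla\psi\big|\le c_1\Lambda.
\]
\end{lemma}

\begin{proof}
H\"older's inequality gives $|\nabla\zeta|\le(\theta\,\#\Y)^{1/(1+s)}\Lambda^{s/(1+s)}=o(\Lambda)$. The other derivative bounds are immediate.

The Hessian of $G(|x|)$ has eigenvalues $s|x|^{-1-s}$ and $-|x|^{-1-s}$, the latter with multiplicity $N-1$. Since $(p-1)s<N-1$,
\[
F_\omega\zeta\le-c(\Lambda-1)+o(\Lambda)\qquad\text{for all }|\omega|\le1.
\]
This proves the last assertion wherever $\Lambda$ exceeds a large constant. It proves it everywhere if $\varphi$ is of the first type. In the remaining case, $\Lambda$ is bounded, $\nabla\zeta=o(1)$ and $|\nabla\varphi|\ge c$. For small $c_1$, the condition on $\omega$ then forces it to be close to $\nabla\varphi/|\nabla\varphi|$, so that $F_\omega\varphi\le\sigma f-c$.
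\end{proof}

The following criterion adapts the method of half-relaxed limits \cite{BS}.

\begin{lemma}\label{crit}
Problem \eqref{pde} has a unique solution $u$. Suppose that a sequence of clouds and functions $\zeta:\X^\circ\to\R$ has the following property.
\begin{enumerate}
\item[(P)] Let $\sigma=\pm1$ and let $\varphi$ be $\sigma$-strict in a ball $B$. Along any subsequence, let $y$ maximize $\sigma u_\X-\zeta-\varphi$ on $\X^\circ\cap B$, with $\dist(y,\partial B)$ bounded below. Then there are $z\in\OO$ with $|z-y|\to0$ and $(\sigma u_\X-\zeta)(y)\le\sigma g(z)+o(1)$.
\end{enumerate}
Then $|u_\X-u|\le\zeta+o(1)$ uniformly on $\X^\circ$.
\end{lemma}

\begin{proof}
We first recall the comparison argument. Let $w_+$ and $w_-$ be subsolutions of the two signs with $w_++w_-\le0$ on $\partial\Omega$, and suppose that this sum is positive somewhere. Take $t>1$ close to one, and maximize $tw_+(x)+w_-(y)-j|x-y|^4$. For large $j$ the maximizers $x_j,y_j$ lie in $\Omega$, and $j|x_j-y_j|^4\to0$. If $x_j=y_j$, we get $0\ge f(x_j)$. Otherwise, the theorem on sums \cite[Theorem 3.2]{CIL} and the Lipschitz continuity of $\nabla\log\phi$ give $tf(x_j)-f(y_j)\le Cj|x_j-y_j|^4$. Both conclusions contradict $f>0$. Hence $w_++w_-\le0$, and uniqueness follows.

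Now assume (P), and let $w_\sigma$ be the upper half-relaxed limit of $\sigma u_\X-\zeta$. Given $x^*\in\partial\Omega$, choose a ball $\overline B_\delta(x_1)$ that meets $\overline\Omega$ only at $x^*$. For $\eta>0$, and for $\kappa$ and then $M$ large, the function
\[
\varphi=\sigma g(x^*)+\eta+M\big(\delta^{-\kappa}-|x-x_1|^{-\kappa}\big)
\]
is $\sigma$-strict in a ball containing $\overline\Omega$ and exceeds $\sigma g$ on $\overline\Omega$. By (P), $w_\sigma\le\varphi$. Thus $w_\sigma$ is bounded above, and $w_\sigma\le\sigma g$ on $\partial\Omega$.

If $w_\sigma$ were not a $\sigma$-subsolution, there would be a ball $B\Subset\Omega$ and a $\sigma$-strict $\varphi$ such that $w_\sigma-\varphi$ has a strict maximum on $\overline B$ at the center. Along a subsequence, the discrete maximizers would tend to the center, contrary to (P). So $w_\sigma$ is a $\sigma$-subsolution.

Apply this first to even clouds with $\zeta=0$. Lemmas \ref{reg}(i), \ref{cons} and \ref{margin}, with $\Y=\emptyset$, show that the maximizer $y$ cannot be interior. So (P) holds. These clouds satisfy $\X^\circ=\X$ by (A1), and they become dense in $\overline\Omega$. Hence $w_++w_-\ge0$. By comparison, $w_+=-w_-$ is a continuous solution $u$.

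For a general sequence with (P), comparison with $u$ gives $w_\sigma\le\sigma u$. This is the assertion.
\end{proof}

\section{Proof of Theorem \ref{thmhole}}

In this section, $P$ is a cube centered at $x_0$ with side $R\ep$, where $R^N$ is comparable to $L$. In particular, $R\to\infty$ and $R=o(L)$. We take coordinates parallel to the edges of $P$ and put $r=NR\ep$, so that $P\subset B_{r/2}(x_0)$.

\subsection{Divergence}

Fix an integer $q\ge3$ and let $m_i=q^{\,i\bmod q}$.

\begin{definition}
We call $\X\cap P$ a \emph{$q$-ratchet of length $D$} if it is a disjoint union of sets $A_0,\dots,A_D$ such that:
\begin{itemize}
\item $\#A_i=m_i$, and $A_0$ lies within $\ep/10$ of $\partial P$;
\item every point of $A_i$ is a neighbor of every point of $A_{i+1}$;
\item for $i\ge2$ and $x\in A_i$, we have $\X\cap B_\ep(x)=A_{i-1}\cup A_i\cup A_{i+1}$, where $A_{D+1}=\emptyset$.
\end{itemize}
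\end{definition}

Put
\[
\varrho_i=\frac{\alpha/2+\beta m_{i+1}/(m_{i-1}+m_i+m_{i+1})}{\alpha/2+\beta m_{i-1}/(m_{i-1}+m_i+m_{i+1})},
\]
and let $\lambda_q$ be the geometric mean of $\varrho_i$ over one period. Every $\varrho_i$ lies in $[1/\lambda,\lambda]$. For all but two indices in each period, the three masses are in the ratio $1:q:q^2$. Hence $\lambda_q\to\lambda$ as $q\to\infty$. If either $\alpha$ or $\beta$ were zero, we would have $\lambda_q=1$.

\begin{lemma}\label{ratchet}
Suppose that $\X$ is even outside $P$ and that $\X\cap P$ is a $q$-ratchet of length $D\ge2$. Let $s>\frac{N-1}{p-1}$ and let $E\subset\Omega$ be compact. Then, for small $\ep$, we have $\X^\circ=\X$ and
\[
u_\X\le\max g-\lambda_q^D\,\ep^{1+s+o(1)}\qquad\text{on }\X\cap E.
\]
\end{lemma}

\begin{proof}
Every ball of radius $\ep/4$ in $\Omega$ whose center is not in the interior of $P$ contains a vertex. Starting from $A_0$ or from a vertex outside $P$, we can therefore move away from $P$ until we meet $\OO$. So $\X^\circ=\X$. Put $v=\max g-u_\X$. Then $\LL v=-f<0$ at interior vertices, and hence $v\ge0$.

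\emph{Step 1: inside the ratchet.} Let $v_i=\min_{A_i}v$ and $d_i=v_i-v_{i-1}$. Let $\tilde v$ equal $v_j$ on each $A_j$. For $i\ge2$, monotonicity at a minimizer of $v$ in $A_i$ gives $\LL\tilde v\le-\min f$ there. Taking $i=D$, we obtain $d_D\ge\ep^2\min f$.

Suppose that $2\le i<D$ and $d_{i+1}>0$. Then $d_i>0$, since otherwise $\tilde v$ would have a local minimum on $A_i$. The maximum and minimum in \eqref{op} are therefore $v_{i+1}$ and $v_{i-1}$, and we get $d_i\ge\varrho_id_{i+1}$. It follows that
\[
v_1<v_2<\dots<v_D,\qquad d_2\ge c_q\,\ep^2\lambda_q^D.
\]

\emph{Step 2: around the cube.} Let $v_*$ be the minimum of $v$ on $\X\cap B_{3r}(x_0)$. Then $v\ge v_*+d_2$ on $A_2\cup\dots\cup A_D$. Since $N\ge2$, every other vertex of $B_{2r}(x_0)$ is joined to $A_2$ by a path of at most $CR$ steps in $B_{5r/2}(x_0)$. Applying \eqref{step} to $-v$ along this path, we get
\[
v\ge v_*+H\ \text{ on }\X\cap B_{2r}(x_0),\qquad H=(\alpha/2)^{CR}d_2\ge\lambda_q^D\ep^{2+o(1)}.
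\]

\emph{Step 3: the rest of the domain.} Fix $0<t_0<\dist(x_0,\partial\Omega)$ and let $\Psi(t)=\int_t^{t_0}\tau^{-s}e^{-\kappa\tau}d\tau$. Since $(p-1)s>N-1$, for large $\kappa$ and a radial unit vector $\nu$ we have
\[
F_\nu\Psi(|x-x_0|)\ge c\,|\Psi'(t)|/t,\qquad t=|x-x_0|.
\]
Apply Lemmas \ref{reg}(i) and \ref{cons} to $-\Psi$. For $2r\le t<t_0$, the errors are $o(|\Psi'|/t)$ and $\omega$ is radial up to $o(1)$. Hence $\LL\Psi>0$ at these vertices.

Put $\Theta=H/(2\Psi(r)-2\Psi(3r))$, and minimize
\[
v-\Theta\,\Psi(\max\{|x-x_0|,r\})
\]
over $\X\cap B_{t_0+\ep}(x_0)$. On $B_{2r}(x_0)$, this function exceeds by at least $H/2$ its value at a minimizer of $v$ in $B_{3r}(x_0)$. A minimum with $2r\le t<t_0$ is excluded by $\LL v<0<\LL\Psi$. So the minimum occurs where $t\ge t_0$, and it is nonnegative. Thus $v\ge c\Theta$ on a fixed ball about $x_0$, where
\[
\Theta\ge cHr^{s-1}\ge\lambda_q^D\ep^{1+s+o(1)}.
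\]

Finally, suppose that $v\ge c\Theta$ on a fixed ball $B_{2\delta}(x_1)$. Compare $v$ with $c'\Theta\Psi(\max\{|x-x_1|,\delta\})$, now with any $t_0<\dist(x_1,\partial\Omega)$. For small $c'$, the difference is positive on $B_{2\delta}(x_1)$ and near $x_0$. It has no negative minimum elsewhere, by the argument above. A bound $v\ge c''\Theta$ thus extends to each compact subset of the largest ball about $x_1$ in $\Omega$. A finite chain of balls covers $E$.
\end{proof}

It remains to fit a long ratchet into $P$. The idea is to use each point of a lattice packing twice.

\begin{lemma}\label{snake}
Let $\delta<\delta_N^{\rm lat}$ and $P_R=[-R/2,R/2]^N$. For large $R$ there are points $z_0,\dots,z_D\in P_R$, with $2\delta R^N\le D\le CR^N$, such that
\begin{gather*}
|z_i-z_{i+1}|<1,\qquad |z_i-z_j|>1\ \text{ if }|i-j|\ge2,\\
z_0\in\partial P_R,\qquad \dist(z_i,\partial P_R)>1\ \text{ if }i\ge2.
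\end{gather*}
\end{lemma}

\begin{proof}
Take a densest lattice with minimal distance one that contains $e_1$. Stretch it by $1+\tau$ in the directions orthogonal to $e_1$. Points on different lines parallel to $e_1$ are now at distance at least $1+\tau'$, for some $\tau'>0$. Next stretch by $1+\tau''$ along $e_1$, where $\tau''<\min\{\tau,\tau'/2\}$, and add the translate of the lattice by $2\tau''e_1$.

Call the points on one line a \emph{row}. Along a row, the gaps alternate between $2\tau''$ and $1-\tau''$. Non-consecutive points of a row are more than one apart, and so are points of different rows. The density tends to $2\delta_N^{\rm lat}$ as $\tau\to0$.

We join the rows into a single chain. Call $x_1$ the height. In $P_R$, take a grid of vertical columns whose cross-sections are cubes of side $W$. Leave gaps of $10$ between the columns, and at least $10$ next to the lateral boundary. In one column, number the rows $1,\dots,M$ so that $x_2$ is nonincreasing. Discard a row if necessary to make $M$ odd. Keep the part of row $j$ between the heights $-R/2+10j$ and $R/2-10(M+1-j)$.

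For $j<M$, draw a segment from the top point of row $j$, in direction $e_2$, to distance $3$ from the column. Rows $i<j$ end at least $9$ lower. The distance to each point of a row $i\ge j$ does not decrease along the segment. So the segment stays more than one away from all row points except the top two of row $j$. For odd $j<M$, join the tips of segments $j$ and $j+1$ by a straight segment.

At the bottom, do the same in direction $-e_2$, joining rows $j$ and $j+1$ for even $j$. The column is now one chain, with free ends at the bottom of row $1$ and the top of row $M$.

Order the columns so that consecutive ones are adjacent in the grid. Join consecutive columns alternately at the top and at the bottom. To do so, extend the free ends vertically to height $\pm(R/2-3)$ and connect them by horizontal segments. Extend one of the two remaining free ends vertically to $\partial P_R$. Replace all segments by finite sets of mesh at most $1/2$. Then perturb the points slightly, so that no distance between two points, or from a point to $\partial P_R$, equals one.

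Take a shortest path $z_D,\dots,z_1$ in this set, with steps shorter than one, from the other free end to a point within distance one of $\partial P_R$. Let $z_0$ be a point of $\partial P_R$ nearest to $z_1$. All the stated distance conditions hold, and they imply $D\le CR^N$. The path passes through all but at most two points of every retained row. Choosing $\tau$ small, then $W$ large, and then $R$ large gives $D\ge2\delta R^N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmhole}(b)]
Here $R^N=VL$. Note that $\frac{N+p-2}{p-1}=1+\frac{N-1}{p-1}$. By the assumption on $V$, we can choose $\delta<\delta_N^{\rm lat}$, $q$ and $s>\frac{N-1}{p-1}$ with $2\delta V\log\lambda_q>1+s$.

Replace $\X\cap P$ by $m_i$ distinct points of $P$ close to each point $x_0+\ep z_i$ from Lemma \ref{snake}. This is a $q$-ratchet with $O(L)$ points, and $\lambda_q^D\ge\ep^{-2\delta V\log\lambda_q}$. Lemma \ref{ratchet} gives the conclusion.
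\end{proof}

\subsection{Convergence}

We now show that the construction above cannot be improved when a lattice packing is optimal. No configuration gains more than a factor $\lambda$ per step, and the alternate vertices of any shortest path form a packing.

\begin{proof}[Proof of Theorem \ref{thmhole}(a)]
Choose $\vartheta$ and $0<s<\frac{N-1}{p-1}$ with
\[
2\delta_NV\log\lambda<\vartheta<1+s.
\]
Let $U=\X^\circ\cap B_{3r+\ep}(x_0)$ and $S=U\setminus B_{3r}(x_0)$. For $x\in U$, let $j(x)$ be the graph distance from $x$ to $S$.

Consider a shortest path from $x$ to the complement of the concentric cube of side $(R+4)\ep$. Its even-numbered vertices are at mutual distances at least $\ep$, and so are its odd-numbered vertices. Its length is therefore at most $(2\delta_N+o(1))R^N$. From its end, (A1) leads to $S$ in $CR$ further steps. So $J=\max_Uj$ satisfies $\lambda^J\le\ep^{-\vartheta}$ for small $\ep$.

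Define
\[
d_{J+1}=0,\qquad d_i=\lambda d_{i+1}+\frac{3\ep^2\max f}{\alpha},\qquad \Phi(x)=\sum_{1\le i\le j(x)}d_i.
\]
At a vertex with $j(x)=i\ge1$,
\[
\ep^2\LL\Phi(x)\le(1-\alpha/2)\,d_{i+1}-(\alpha/2)\,d_i<-\ep^2\max f.
\]
Thus, for $w=\sigma u_\X$, the maximum of $w-\Phi$ on $U$ is attained in $S$. Consequently
\begin{equation}\label{holemp}
\max_Uw\le\max_Sw+C\ep^{2-\vartheta}.
\end{equation}

We verify (P) for $\zeta=L^{-1}G(\max\{|x-x_0|,r\})$. Let $\varphi$ and $y$ be as in (P). Suppose that $|y-x_0|\le2r$, and let $z$ maximize $w$ on $S$. The maximality of $y$ and \eqref{holemp} give
\[
cL^{-1}r^{1-s}\le\zeta(y)-\zeta(z)\le C\ep^{2-\vartheta}+Cr.
\]
This is impossible, because $r=\ep^{1+o(1)}$ and $1-s<\min\{1,2-\vartheta\}$.

Suppose next that $|y-x_0|>2r$ and that $y$ is interior. Use Lemmas \ref{reg}(i), \ref{cons} and \ref{margin}, with $\Y=\{x_0\}$ and $\theta=1/L$. Since $\ep/r\to0$, they give
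\[
\sigma f(y)\le\LL(\varphi+\zeta)(y)\le\sigma f(y)-(c_1-o(1))\Lambda(y),
\]
which is again impossible. Hence $y\in\OO$ and $\zeta(y)=o(1)$, so (P) holds with $z=y$. Lemma \ref{crit} completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thmLD}}

The theorem follows from two statements.

\noindent\textbf{(R.1)} For $N\ge2$, the event $\mathcal B$ has probability at least $e^{-Cn\ep^NL}$.

\noindent\textbf{(R.2)} For $N\ge3$, every sequence of clouds with $K(\X)=o(L)$ satisfies $\max_{\X^\circ}|u_\X-u|\to0$.

\subsection{The probability of a trap}

We prove (R.1). Fix $x_0\in\Omega$, a value of $q$ with $\lambda_q>1$, and $s>\frac{N-1}{p-1}$. Let $R/2\in\frac85\mathbb N$.

Take a nearest-neighbor path in $\frac85\mathbb Z^N$ that starts on $\partial P_R$ and then visits each interior lattice point of $P_R$ once. Insert the midpoints of its edges. This gives points $z_0,\dots,z_D$ with $D$ comparable to $R^N$. Consecutive points are $4/5$ apart, and all other pairs are at least $4\sqrt2/5>1.1$ apart. For $i\ge2$, the distance from $z_i$ to $\partial P_R$ is at least $8/5$. Choose $R^N$ comparable to $L$ and so large that $\lambda_q^D\ep^{1+s}\ge\ep^{-2}$.

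Let $P=x_0+\ep P_R$ and $P_i=P\cap B_{\ep/20}(x_0+\ep z_i)$, and write $\pi(\cdot)$ for the measure with density $\phi$. If each $P_i$ contains exactly $m_i$ sample points and the rest of $P$ is empty, then $\X\cap P$ is a $q$-ratchet. With $m=\sum m_i=O(L)$, this event has probability
\[
\frac{n!}{(n-m)!}\,(1-\pi(P))^{n-m}\prod_i\frac{\pi(P_i)^{m_i}}{m_i!}\ge e^{-2n\pi(P)}\ge e^{-Cn\ep^NL}.
\]
Here we used that the $m_i$ are bounded and that $n\pi(P_i)\to\infty$.

Given this event, the other points are independent with density proportional to $\phi$ on $\Omega\setminus P$. For a pixel disjoint from $P$, the mean of $\hat\pi_Q$ is then $\pi_Q(1+O(\ep^NL))$. Since $\ep^NL=o(\ep^{3/2})$, Bernstein's inequality shows that the cloud is even outside $P$ with conditional probability tending to one. Lemma \ref{ratchet} now proves (R.1).

\subsection{A maximum principle for defective clouds}

From now on, $N\ge3$ and $K(\X)\le K$, where $1\le K\le L$. Fix a small constant $b_*$. Call a cell \emph{good} if $b_I\le b_*$, and \emph{bad} otherwise. There are at most $CK$ bad cells. By the definition of $h_I$, a ball of radius $\ep/4$ in $\Omega$ contains a vertex if its center is within $\ep$ of a good cell.

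We first show that a group of bad cells can be left, in any direction, in a number of steps linear in its size. The idea of making detours along its boundary comes from percolation theory \cite{AP}. We use the following consequence of the unicoherence of $\R^N$ \cite[\S57]{Kur}: if $A$ is closed and connected, then every component of $\R^N\setminus A$ has connected boundary.

\begin{lemma}\label{path}
Let $A$ be a component of the union of the bad cells, consisting of $m$ cells. Let $x\in\X^\circ\cap A$ and $|\nu|=1$. For small $\ep$, some path of at most $Cm$ steps leads from $x$ to a vertex $z$ with
\[
z\in\OO\qquad\text{or}\qquad \nu\cdot z\ge\max_{a\in A}\nu\cdot a+\ep/2.
\]
\end{lemma}

\begin{proof}
Let $W$ be the set of vertices joined to $x$ by paths whose vertices lie within $2\ep$ of $A$. A shortest such path has at most two vertices in each cell, so its length is at most $Cm$. It suffices to find $z\in W$, and we may assume that $W\cap\OO=\emptyset$.

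Call a point $a\in A$ \emph{reached} if $B_\ep(a)$ meets $W$. A reached vertex belongs to $W$. We claim that
\begin{equation}\label{spread}
\text{if $a\in\partial A$ is reached, then $\dist(\cdot,W)<\ep/4$ on $\overline B_\ep(a)$.}
\end{equation}
Indeed, $a$ lies in a good cell. Suppose that $a',a''\in\overline B_\ep(a)$, that $|a'-a''|\le\ep/4$, and that $a'$ is within $\ep/4$ of some $x'\in W$. Then $B_{\ep/4}(a'')\subset B_\ep(x')\subset\Omega$. So $B_{\ep/4}(a'')$ contains a vertex, and this vertex belongs to $W$. Iterating from a point of $W\cap B_\ep(a)$ proves \eqref{spread}.

Let $U$ be a component of $\R^N\setminus A$. Since $\partial U\subset\partial A$ is connected, \eqref{spread} shows that either all of its points are reached or none is.

Follow a graph path from $x$ to some $o\in\OO$, viewed as a polygonal curve. We check in order that all its points in $A$ are reached. While the curve stays in $A$, the property passes along each edge from a reached vertex, or from a reached point of $\partial A$ by \eqref{spread}. When the curve leaves $A$, it can return only through the boundary of the same component $U$, all of which is reached.

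Since $o\notin W$, the curve ends in a component $U$ whose boundary is reached. By \eqref{spread}, the closed $\ep$-neighborhood of $\partial U$ lies in $\Omega$. Join $o$ to a nearest point of $\partial\Omega$, and attach an exterior ball there. The resulting connected set misses $\partial U$, so it lies in $U$. A bounded component has diameter at most $m\ep=o(1)$, so $U$ is the unbounded component.

A point $a\in A$ that maximizes $\nu\cdot a$ therefore lies on $\partial U$ and is reached. Applying \eqref{spread} at $a+\ep\nu$ gives $z$.
\end{proof}

The next estimate follows the classical proof of the Alexandrov--Bakelman--Pucci inequality with a drift in $L^N$. Lemma \ref{path} lets us charge a bounded amount to each bad cell.

\begin{lemma}\label{abp}
Let $y\in\X^\circ$ and $\sqrt\ep\le r\le1$, and suppose that $\LL w\ge-1$ on $\X^\circ\setminus\OO$. Let $S$ be the set of vertices of $\X^\circ\cap B_{3r}(y)$ that lie in $\OO$ or outside $B_r(y)$. Then, for small $\ep$,
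\[
w(y)\le\max_Sw+e^{CK}r^2.
\]
\end{lemma}

\begin{proof}
The set $S$ is nonempty because $y\in\X^\circ$. Normalize so that $\max_Sw=0$. Suppose that $H=w(y)>e^{2C_1K}r^2$, where $C_1$ is large.

For $|\xi|\le e^{C_1K}r$, choose a maximizer $x_\xi$ of $w(x)-\xi\cdot x$ on $\X^\circ\cap B_{3r}(y)$. Then $w(x_\xi)\ge H/2$, so $x_\xi$ is an interior vertex in $B_r(y)$. This ball of slopes has mass at least $cC_1K$ for the measure $(|\xi|+r)^{-N}d\xi$. We bound its mass from above, with constants independent of $C_1$.

\emph{Good cells.} Let $x_\xi$ and $x_{\xi'}$ lie in the same good cell $I$. Lemmas \ref{reg}(ii), \ref{cons} and \ref{contact}, with $\psi(x)=\xi\cdot x$, give
\[
|\xi'-\xi|\le C(b_I+\ep)|\xi|+C\ep\le C(b_I+\ep/r)(|\xi|+r).
\]
Since $b_*$ is small, the slopes belonging to $I$ have mass at most
\[
C(b_I+\ep/r)^N\le Ch_I+C(\ep/r)^N.
\]
The sum over the good cells that meet $B_r(y)$ is at most $CK$.

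\emph{Bad cells.} Let $x_\xi$ and $x_{\xi'}$ lie in the same component $A$, made of $m\le CK$ bad cells, and let $\xi'\ne0$. Take the path of Lemma \ref{path} from $x_\xi$, with $\nu=-\xi'/|\xi'|$. Stop it if it meets $\OO$, and call its end $z$. The path stays in $B_{2r}(y)$.

The affine function $\ell(x)=w(x_\xi)+\xi\cdot(x-x_\xi)$ lies above $w$ in $B_{3r}(y)$. For consecutive vertices $x,x'$ of the path, \eqref{step} with $M=\ell(x)+\ep|\xi|$ gives
\[
(\ell-w)(x')\le\frac2\alpha\big((\ell-w)(x)+\ep|\xi|+\ep^2\big).
\]
It follows that
\[
w(z)\ge w(x_\xi)-e^{Cm}\ep(|\xi|+r).
\]
For large $C_1$ the right side is positive, so $z\notin\OO$. The other alternative of Lemma \ref{path} gives
\[
w(z)\le w(x_{\xi'})+\xi'\cdot(z-x_{\xi'})\le w(x_\xi)+m\ep|\xi|-\ep|\xi'|/2.
\]
Combining these bounds, we get $|\xi'|+r\le e^{Cm}(|\xi|+r)$. The slopes belonging to $A$ thus have mass at most $Cm$, and the sum over all components is at most $CK$.

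Altogether $cC_1K\le CK$, which is false for large $C_1$.
\end{proof}

\subsection{Stability}

We now prove (R.2).

\begin{theorem}\label{stab}
Let $N\ge3$. If a sequence of clouds satisfies $K(\X)=o(L)$, then $\max_{\X^\circ}|u_\X-u|\to0$.
\end{theorem}

\begin{proof}
Put $K=1+K(\X)$, and fix $0<s<\min\{1,\frac{N-1}{p-1}\}$. Let $\Y$ be the set of centers of the cells with $h_I>L^{-8}$, so that $\#\Y\le L^9$. Define $\zeta$ by \eqref{peaks} with $\theta=L^{-10}$. Since $s<1$, we have $\zeta\to0$ uniformly on $\Omega$.

By Lemma \ref{crit}, it suffices to verify (P). Let $\sigma,B,\varphi,y$ be as in (P), and put $w=\sigma u_\X$ and $\psi=\varphi+\zeta$.

\emph{Step 1: the case $\dist(y,\Y)\le\sqrt\ep$.} Let $m(t)=\#(\Y\cap\overline B_t(y))$, and fix a small $\tau>0$. Choose an integer $j\ge0$ that maximizes $(1+\tau)^{-j}m(2^j\sqrt\ep)$, and put $r=2^j\sqrt\ep$. Then $(1+\tau)^j\le\#\Y$, so $r\le L^C\sqrt\ep$. Also
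\[
m(2^ir)-m(r)\le\big((1+\tau)^i-1\big)m(r),\qquad i\ge1.
\]

Let $4r\le|z-y|<12r$. Each point of $\Y\cap\overline B_r(y)$ contributes at least $\theta(G(r)-G(3r))$ to $\zeta(y)-\zeta(z)$. Each other point $y'\in\Y$ contributes at least $-C\theta r|y-y'|^{-s}$. For small $\tau$ we obtain
\begin{equation}\label{drop}
\zeta(y)-\zeta(z)\ge\theta m(r)r^{1-s}\Big(c-C\sum_{i\ge1}\big((1+\tau)^i-1\big)2^{-si}\Big)\ge c\,\theta r^{1-s}.
\end{equation}

Apply Lemma \ref{abp} to $w/\max f$ with radius $4r$. Since $e^{CK}=\ep^{-o(1)}$, we find $z\in S$ with $w(y)\le w(z)+r$. If $|z-y|\ge4r$, the maximality of $y$ and \eqref{drop} give $\theta r^{1-s}\le Cr$, which is false. So $z\in\OO$, as (P) requires.

\emph{Step 2: preparations for the remaining case.} Now assume that
\[
d=\min\{\dist(y,\Y),1/L\}>\sqrt\ep.
\]
Write $\Lambda=\Lambda(y)$ and $a=\nabla\psi(y)$. On $B_{d/2}(y)$, the function $\Lambda(\cdot)$ is comparable to $\Lambda$. We have
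\begin{equation}\label{sizes}
\Lambda d^2\to0,\qquad |a|\le C\Lambda,\qquad |a|\le CL^{10}\Lambda d.
\end{equation}
The last bound follows from the second if $d=1/L$. Otherwise it follows from $|a|\le Cd^{-s}$ and $\Lambda d\ge\theta d^{-s}$.

Every cell meeting $B_{d/2}(y)$ has $h_I\le L^{-8}$. Put $\mu=N-\frac12$. Since $N\ge3$, we have $2\mu/(N+1)\ge5/4$. Summing over these cells, we get
\begin{equation}\label{small}
\sum b_I^\mu\le CKL^{-2}+C\ep^{(1+1/N)\mu-N}\to0.
\end{equation}

Set $\psi_1=\psi+c_2\Lambda|x-y|^2$ with a small constant $c_2$. Let $\chi$ be smooth, with $|\nabla\chi|+\ep|\nabla^2\chi|=o(\Lambda)$. At an interior vertex $x\in I\cap B_{d/4}(y)$, let $\omega$ be given by Lemma \ref{cons} for $\psi_1+\chi$. By \eqref{c2}, it satisfies the condition of Lemma \ref{margin}. As $\ep/d\to0$, we conclude that
\begin{equation}\label{main}
\begin{split}
\LL(\psi_1+\chi)(x)\le{}&\sigma f(x)-c\Lambda+F_\omega\chi(x)+\frac{Cb_I}\ep|\nabla(\psi_1+\chi)(x)|\\
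&+C\sup_{B_\ep(x)}\big(\sqrt{b_I}\,|\nabla^2\chi|+\ep|\nabla^3\chi|\big).
\end{split}
\end{equation}

In the next two steps we maximize $w-\psi_1-\chi$ on $\X^\circ\cap B$ for suitable functions $\chi$. Each maximizer $x$ will lie in $B_{d/4}(y)$ and satisfy $(w-\psi)(x)\ge(w-\psi)(y)-\Lambda d^2$. If one of them belongs to $\OO$, then (P) holds with $z=x$. We assume that all of them are interior, and derive a contradiction.

\emph{Step 3: small gradient.} Suppose that $|a|\le\Lambda d$. Take $\chi(x)=\xi\cdot(x-y)$ with $|\xi|\le c_2\Lambda d/8$. Comparison with the value at $y$ shows that a maximizer $x_\xi$ satisfies $|x_\xi-y|\le d/8$. If $x_\xi\in I$, then \eqref{main} gives
\[
\LL(\psi_1+\chi)(x_\xi)-\LL w(x_\xi)\le Cb_I\Lambda d/\ep.
\]
By Lemma \ref{contact}, the slopes with $x_\xi\in I$ form a set of diameter at most $Cb_I\Lambda d$. These sets cover a ball of radius $c_2\Lambda d/8$. Hence $\sum b_I^N\ge c$, contrary to \eqref{small}.

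\emph{Step 4: large gradient.} Suppose that $|a|>\Lambda d$. Put $r=d/L$ and $\nu=a/|a|$. For $T\ge1$, define
\[
\Gamma(x)=T^2+|x|^2-\frac{p-2}{p-1}(\nu\cdot x)^2,\qquad \gamma=N-2-\frac1{4N}.
\]
A linear change of variables turns $\Gamma$ into $T^2+|x|^2$ and $\Delta+(p-2)\partial_\nu^2$ into the Laplacian. Since $0<\gamma<N-2$,
\begin{equation}\label{kernel}
\begin{gathered}
\big(\Delta+(p-2)\partial_\nu^2\big)\Gamma^{-\gamma/2}\le-c\,\Gamma^{-\gamma/2-1},\\
|\nabla^2\Gamma^{-\gamma/2}|+T|\nabla^3\Gamma^{-\gamma/2}|\le C\,\Gamma^{-\gamma/2-1},
\end{gathered}
\end{equation}
with constants independent of $T$.

Let $x_I$ be the center of $I$. Summing over the cells that meet $B_r(y)$, set
\[
\chi(x)=C_2|a|\ep\sum_Ib_I\,\Gamma\Big(\frac{x-x_I}\ep\Big)^{-\gamma/2},\qquad
\Xi(x)=\frac{C_2|a|}\ep\sum_Ib_I\,\Gamma\Big(\frac{x-x_I}\ep\Big)^{-\gamma/2-1}.
\]
The constants $T$ and $C_2$ are chosen below. The conjugate exponent $\mu'$ of $\mu$ satisfies
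\[
(\gamma+1)\mu'>N,\qquad 0<N/\mu'-\gamma\le1-\frac1{4N}.
\]
H\"older's inequality, \eqref{small} and \eqref{sizes} therefore give
\begin{equation}\label{chi}
|\nabla\chi|+\ep\,\Xi=o(|a|),\qquad 0\le\chi\le C|a|r(\ep/r)^{1/(4N)}=o(\Lambda r^2).
\end{equation}
For the last estimate we used $\ep/r\le L\sqrt\ep$.

By \eqref{chi}, a maximizer $x$ of $w-\psi_1-\chi$ lies in $B_r(y)$. The gradient of $\psi_1+\chi$ at $x$ is $a+o(|a|)$, and $\ep|\nabla^2(\psi_1+\chi)|=o(|a|)$ on $B_\ep(x)$. So \eqref{c2} gives $\omega=\nu+o(1)$. Let $I$ be a cell containing $x$. Monotonicity, \eqref{main} and \eqref{kernel} yield
\[
0\le-c\Lambda-\big(c-C/T-o(1)\big)\Xi(x)+Cb_I|a|/\ep,
\]
where $c$ and $C$ do not depend on $T$ or $C_2$.

Fix $T$ so that $C/T\le c/2$. The term of the sum belonging to $I$ gives $\Xi(x)\ge c_TC_2b_I|a|/\ep$. For large $C_2$, the right side above is negative. This contradiction proves (P).
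\end{proof}

\begin{proof}[Proof of Theorem \ref{thmLD}]
The first inequality is (R.1), and the second holds because $u$ is bounded.

By Theorem \ref{stab}, there are $c,\ep_0>0$ such that $\ep<\ep_0$ and $K(\X)\le cL$ imply $\max_{\X^\circ}|u_\X-u|\le\eta$. Otherwise we could choose a sequence contradicting that theorem.

There are $M\le C\ep^{-2N-1}$ pixels. Let $\mathrm{KL}=\sum\hat\pi_Q\log(\hat\pi_Q/\pi_Q)$. The method of types \cite[Theorem 11.2.1]{CT} gives $\PP(\mathrm{KL}>t)\le(n+1)^Me^{-nt}$. The Hellinger--entropy inequality gives $\ep^NK(\X)\le\mathrm{KL}$. Also $M\log(n+1)=o(n\ep^N)$, since $n\ge\ep^{-3N-4}$. For small $\ep$ we obtain
\begin{equation}\label{types}
\PP(K(\X)>t)\le e^{-tn\ep^N/2},\qquad t\ge1.
\end{equation}
Taking $t=cL$ proves the last inequality.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
By Bernstein's inequality and \eqref{types}, with probability tending to one the random cloud is even and satisfies $K(\X)\le1$. Since $(\sqrt a-\sqrt b)^2\le|a-b|$, inserting or deleting $j$ points changes $\sqrt{K(\X)}$ by at most $\sqrt{j/(n\ep^N)}$. The first assertion follows from Theorem \ref{stab}. The second follows from Theorem \ref{thmhole}(b), because an even cloud has $O(n\ep^NL)$ points in $P$.
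\end{proof}

\end{document}
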